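# Limit Laws for Parameterless Tuning of the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's unbiased risk estimate (SURE), generalized cross-validation (GCV), and cross-validation with many folds all find the optimal LASSO penalty in the high-dimensional limit, so first-order theory cannot tell them apart. We derive the limiting distribution of the penalty that each of them selects, for Gaussian measurements whose number $n$ is proportional to the dimension. For SURE, GCV and leave-one-out, the error has order $n^{-1/3}$ and follows Chernoff's law with an explicit scale. For $K$-fold cross-validation there is a transition at $K\asymp n^{2/3}$. Below it the error is Gaussian, with bias of order $1/K$ and variance of order $\sqrt K/n$. The best number of folds is therefore generically an explicit multiple of $n^{2/5}$. Its regret, of order $n^{-4/5}$, is polynomially smaller than the regret $n^{-2/3}$ of leave-one-out. An interpolated form of GCV attains regret $n^{-1+o(1)}$ with $O(\log^2 n)$ fits.

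## 1. Introduction

### 1.1 Motivation

Suppose that $x_o\in\mathbb R^N$ is observed through $y=Ax_o+w\in\mathbb R^n$ and estimated by the LASSO,
$$\hat x_\lambda=\arg\min_x \tfrac12\|y-Ax\|^2+\lambda\|x\|_1 .$$
These estimates are also the fixed points of approximate message passing (AMP). Their loss is $L(\lambda)=\|\hat x_\lambda-x_o\|^2/n$. A rule that selects $\hat\lambda$ from an interval $\Lambda$ has regret
$$\operatorname{Reg}(\hat\lambda)=L(\hat\lambda)-\min_{\lambda\in\Lambda}L(\lambda).$$

Mousavi, Maleki and Baraniuk [1] proposed to make AMP and the LASSO parameterless by minimizing an estimated risk. They also observed a difficulty. The true risk has one minimum, but its estimate is rough and has spurious minima nearby. Their algorithm differentiates the estimate over a step $\Delta_N$, which smooths it.

Consistency of such tuning is now established [2, 5]. It does not say how the selected penalty is distributed, or which of the consistent rules to use. This paper answers both questions. The roughness seen in [1] turns out to be a Brownian motion, and it determines the error of the standard rules.

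| Rule | Error in $\lambda$ | Limit law | Regret |
|---|---|---|---|
| SURE, GCV, leave-one-out, $K\gg n^{2/3}$ folds | $n^{-1/3}$ | Chernoff | $n^{-2/3}$ |
| $K\asymp n^{2/3}$ folds | $n^{-1/3}$ | smoothed Chernoff | $n^{-2/3}$ |
| $n^c\le K\le n^{2/3-c}$ folds | $K^{-1}+K^{1/4}n^{-1/2}$ | Gaussian | $K^{-2}+\sqrt K/n$ |
| Interpolated GCV | at most $n^{-1/2+o(1)}$ | not derived | at most $n^{-1+o(1)}$ |

### 1.2 Implications for cross-validation

How to choose the number of folds is an old question [11]. In high dimensions a small $K$ causes bias, and leave-one-out is usually treated as the ideal that cheaper methods should approximate [7, 8]. For tuning the LASSO, we show that GCV reproduces even the random error of leave-one-out. We also show that $n^{2/5}$ folds beat both by a power of $n$.

### 1.3 Related work

Bayati and Montanari [3] computed the asymptotic risk of the LASSO, and its quasi-convexity is proved in [2]. The form of SURE used here is from [4]. Miolane and Montanari [5] obtained bounds uniform in $\lambda$. Those in their preprint give regret $n^{-1/6+o(1)}$ for GCV and $O(K^{-1/2})$ for $K$ folds. Bellec [6] proved $n^{-1/2}$ accuracy of the risk estimate at a fixed penalty. Two recent preprints treat the penalty selected with a fixed number of folds [9] and the variance of the cross-validation score [10]. We know of no earlier limit law for the selected penalty in this regime.

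Related effects are known elsewhere. Bayle, Janson and Mackey [12] show that comparisons of nearby LASSO penalties are unstable in fixed dimension. The rate $\sqrt K/n$ appears in [13] for risk estimation in classification. Maillard [14] obtains Brownian local approximations of cross-validation in density estimation. Smooth problems of fixed dimension are treated in [15]. Cube root asymptotics go back to Chernoff [16] and Kim and Pollard [17].

Our proofs borrow several ideas. The exact density in Section 5.3 is a Kac–Rice computation; compare [18] for fixed designs and [19] for random ones. Its analysis follows Chatterjee's treatment of mean-field equations [20]. Second-order Stein identities were applied to the LASSO support size by Bellec and Zhang [21]. Our central limit theorem uses the Malliavin–Stein method [22].

### 1.4 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. We write $\eta(x;\theta)=\operatorname{sign}(x)(|x|-\theta)_+$. The variable $Z$ is standard normal, with density $\phi$. Constants $c,C>0$ may change from line to line.

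An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\epsilon Y$ w.o.p. for every $\epsilon>0$. These bounds are uniform in their indices, so polynomially many hold simultaneously. They pass to expectations when the moments of $X$ grow polynomially in $n$.

## 2. Our approach to the tuning error

### 2.1 Intuitive explanation

This subsection is heuristic. SURE and GCV depend on the support size of $\hat x_\lambda$. When $\lambda$ moves by $h$, about $n|h|$ coordinates enter or leave the support, almost independently. The criterion thus fluctuates like a Brownian motion of size $\sqrt{|h|/n}$. The risk grows like $h^2$, and the two balance at $|h|\asymp n^{-1/3}$.

Removing one of $K$ folds moves each coordinate by about
$$b=K^{-1/2}.$$
Averaging over folds therefore smooths the Brownian motion at scale $b$. For leave-one-out, $b=n^{-1/2}$ is too small to matter. When $b\gg n^{-1/3}$, the criterion is locally smooth and its slope has variance of order $1/(nb)$.

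### 2.2 Tuning schemes

Let $r=y-A\hat x_\lambda$ and $s=\|\hat x_\lambda\|_0$. Define
$$\mathrm{GCV}(\lambda)=\frac{n\|r\|^2}{(n-s)^2},\qquad 
\mathrm{SURE}(\lambda)=\frac{n\|A^\top r\|^2}{(n-s)^2}+\frac{2s-N}{n}\,\mathrm{GCV}(\lambda),$$
with value $+\infty$ if $s=n$. Up to normalization, these are the noise and risk estimates of [1] at a fixed point of AMP.

For cross-validation, split the rows into $K$ folds $(A_k,y_k)$ of integer size $m=n/K$. Put $\nu=1-1/K$. Let $\hat x_{-k}(\lambda)$ be the LASSO fitted without fold $k$, with penalty $\nu^a\lambda$. The exponent $a$ is any fixed number; the usual conventions are $a=0$ and $a=1$. Set
$$\mathrm{CV}_K(\lambda)=\frac1n\sum_{k=1}^K\|y_k-A_k\hat x_{-k}(\lambda)\|^2 .$$
Leave-one-out is $K=n$. For each criterion, $\hat\lambda$ is any measurable choice whose value is within $1/n$ of the infimum over $\Lambda$.

### 2.3 Roadmap

Section 3 describes the ideal risk. Section 4 states the limit laws and gives a faster rule. Section 5 contains the proofs, and Section 6 concludes.

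## 3. The ideal risk

### 3.1 Formal setting

The entries of $A$ are iid $N(0,1/n)$. The noise $w\sim N(0,\sigma^2I)$ is independent of $A$, and $\sigma>0$. The ratio $\delta=n/N$ converges to a number in $(0,\infty)$. The signal is deterministic, $\|x_o\|_\infty$ is bounded, and its empirical law converges weakly to a law other than the point mass at zero.

Let $X$ have the empirical law of $x_o$ and be independent of $Z$. For each $\lambda>0$, the state evolution equations
$$\tau^2=\sigma^2+\tfrac1\delta\mathbb E\big(\eta(X+\tau Z;\alpha\tau)-X\big)^2,\qquad 
\lambda=\alpha\tau(1-d),\qquad d=\tfrac1\delta\mathbb P(|X+\tau Z|>\alpha\tau) \tag{1}$$
have a unique solution with $\tau,\alpha>0$ [3; 5, Proposition 3.1]. The ideal risk is $R(\lambda)=\tau^2-\sigma^2$.

We assume that $\Lambda\subset(0,\infty)$ is a fixed compact interval, and that the limiting ideal risk has a stationary point in its interior. State evolution quantities depend on $n$ and converge. Inside a limit law they denote their limits.

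### 3.2 Accuracy of the ideal risk

Put
$$D=1-d+\alpha^2d,\qquad P=\tau^{-2}\Big(\sigma^2+\tfrac1\delta\mathbb E\big[X^2;\ |X+\tau Z|\le\alpha\tau\big]\Big).$$

**Lemma 3.1.** *For large $n$, $R$ is analytic and uniformly bounded on a fixed complex neighborhood of $\Lambda$. It has a unique minimizer $\lambda_*$ in $\Lambda$, and $R'(\lambda)/(\lambda-\lambda_*)\asymp1$ on $\Lambda$. At $\lambda_*$,*
$$R''=\frac{2(1-P)}{PD^2}>0 .$$

**Lemma 3.2.** *Simultaneously for all $\lambda,\lambda'\in\Lambda$,*
$$L(\lambda)-L(\lambda')=R(\lambda)-R(\lambda')+O_\prec\big(|\lambda-\lambda'|n^{-1/2}+n^{-1}\big). \tag{2}$$

The proofs are in Sections 5.2 and 5.5. Together the lemmas give, for every rule,
$$\operatorname{Reg}(\hat\lambda)=R(\hat\lambda)-R(\lambda_*)+O_\prec\big(|\hat\lambda-\lambda_*|n^{-1/2}+n^{-1}\big). \tag{3}$$

## 4. Limit laws for the selected penalty

### 4.1 SURE, GCV and leave-one-out

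Evaluate all state evolution quantities at $\lambda_*$, and define
$$\kappa=\frac{\alpha^2d}{\lambda_*},\qquad \varsigma=\tau\sqrt{1-d},\qquad 
V\sim N\Big(-\frac{1-d}{D},\ \frac{d(1-d)}{D^2}\Big).$$
As the proof shows, $n\kappa$ is the density of coordinates at the threshold, and $V$ is the velocity with which they cross it as $\lambda$ varies. Let
$$\gamma=\frac{2\tau^2}{1-d}\ \text{ for GCV and cross-validation},\qquad 
\gamma=2\tau^2+\frac{2R(\lambda_*)}{1-d}\ \text{ for SURE}.$$
Let $\mathcal C$ have Chernoff's law, the law of the minimizer of $t^2+\mathbb B(t)$ for a standard two-sided Brownian motion $\mathbb B$.

**Theorem 4.1.** *For SURE, for GCV, and for cross-validation with $K/n^{2/3}\to\infty$,*
$$n^{1/3}(\hat\lambda-\lambda_*)\Rightarrow T=\Big(\frac{4\gamma^2\kappa\,\mathbb E|V|}{(R'')^2}\Big)^{1/3}\mathcal C,
\qquad n^{2/3}\operatorname{Reg}(\hat\lambda)\Rightarrow\tfrac12R''T^2 .$$
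*The penalties selected by leave-one-out and by GCV differ by $o_P(n^{-1/3})$.*

The proof is completed in Section 5.10.

### 4.2 The number of folds

A training set is a rescaled instance of the same model. Its ideal risk is
$$R_K(\lambda)=\nu R(\nu^{a-1}\lambda;\ \nu\delta,\ \sigma/\sqrt\nu),$$
with minimizer $\lambda_K=\nu^{1-a}\lambda_*(\nu\delta,\sigma/\sqrt\nu)$. The minimizer is smooth in the parameters because $R''>0$. Hence, as $K\to\infty$,
$$\lambda_K=\lambda_*+\frac{\vartheta+o(1)}{K},\qquad 
\vartheta=(a-1)\lambda_*-\partial_\nu\lambda_*(\nu\delta,\sigma/\sqrt\nu)\big|_{\nu=1}. \tag{4}$$
The coefficient $\vartheta$ vanishes for exactly one value of $a$, which depends on the unknown signal and noise.

With $V$ and $Z$ independent, define
$$\mathcal N(h,b)=\kappa\,\mathbb E\big(|Vh|-\sqrt2\,\varsigma b|Z|\big)_+ .$$
Let $\mathbb B_\beta$ be the continuous centered Gaussian process with $\mathbb B_\beta(0)=0$ and $\mathbb E(\mathbb B_\beta(t)-\mathbb B_\beta(t'))^2=\mathcal N(t-t',\beta)$. It can be constructed by integrating
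$$\mathbb P_Z(\mu+Vt+\varsigma\beta Z>0)-\mathbb P_Z(\mu+\varsigma\beta Z>0)$$
against white noise in $(\mu,V)$ with intensity $\kappa\,d\mu\otimes\operatorname{law}(V)$. In particular, $\mathbb B_0$ is a Brownian motion with variance rate $\kappa\mathbb E|V|$.

**Theorem 4.2.** *Consider $K$-fold cross-validation.*

*(i) If $n^{1/3}K^{-1/2}\to\beta\in[0,\infty)$, then*
$$n^{1/3}(\hat\lambda-\lambda_*)\Rightarrow\arg\min_t\big\{\tfrac12R''t^2+\gamma\mathbb B_\beta(t)\big\}.$$

*(ii) If $n^c\le K\le n^{2/3-c}$ for some $c>0$, then*
$$\frac{\sqrt n}{K^{1/4}}(\hat\lambda-\lambda_K)\Rightarrow N(0,\mathsf v),\qquad 
\mathsf v=\frac{\gamma^2\kappa(1-d)}{2\sqrt\pi\,\varsigma D^2(R'')^2}.$$

This is also proved in Section 5.10. Combining it with (3) and (4) gives the following.

**Corollary 4.3.** *If $K/n^{2/5}\to k\in(0,\infty)$, then*
$$n^{4/5}\operatorname{Reg}(\hat\lambda)\Rightarrow\tfrac12R''\big(\vartheta/k+\mathsf v^{1/2}k^{1/4}Z\big)^2 .$$
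*If $\vartheta\ne0$, the mean of this limit is smallest at $k=(4\vartheta^2/\mathsf v)^{2/5}$, and $K\asymp n^p$ gives regret of strictly larger order for every $p\in(0,1]$ other than $2/5$.*

### 4.3 A faster parameterless rule

Evaluate GCV at $\lceil\log^2n\rceil$ Chebyshev nodes of $\Lambda$. Let $\hat\lambda_{\rm int}$ minimize the interpolating polynomial over $\Lambda$.

**Theorem 4.4.** *We have $\hat\lambda_{\rm int}-\lambda_*\prec n^{-1/2}$ and $\operatorname{Reg}(\hat\lambda_{\rm int})\prec n^{-1}$. No rule estimates $\lambda_*$ with error $o_P(n^{-1/2})$ under both $(x_o,\sigma)$ and $(1+n^{-1/2})(x_o,\sigma)$.*

The proof is in Section 5.11.

## 5. Proofs of the main results

### 5.1 Preliminaries

For a standard Gaussian vector $G$ and a vector field $U$ in the Gaussian Sobolev spaces, put $\mathcal DU=\langle G,U\rangle-\operatorname{div}U$. We use integration by parts, its second-order form, and Meyer's inequality [23, Sections 1.3 and 1.5]:
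$$\mathbb E[F\,\mathcal DU]=\mathbb E\langle\nabla F,U\rangle,\qquad 
\mathbb E[\mathcal DU\,\mathcal DU']=\mathbb E\langle U,U'\rangle+\mathbb E\operatorname{tr}(\nabla U\nabla U'), \tag{5}$$
$$\mathbb E|\mathcal DU|^p\le C_p\,\mathbb E\big(\|U\|^p+\|\nabla U\|_F^p\big),\qquad p\ge2. \tag{6}$$
The constant $C_p$ does not depend on the dimension.

For every $c_0>0$, the following holds w.o.p. [24]:
$$\|A\|\le C,\qquad \sigma_{\min}(A_T)\ge c\quad\text{for all }|T|\le(1-c_0)n. \tag{7}$$

Almost surely the LASSO solution is unique and its active columns are independent [25]. Let $S$ be its support, and write
$$e=\hat x-x_o,\quad v=A^\top r/\lambda,\quad\rho=\|r\|,\quad\hat\tau^2=\sigma^2+\|e\|^2/n,\quad M_T=A_T^\top A_T .$$
Inverses such as $M_T^{-1}$ are padded with zeros when needed.

The residual is a 1-Lipschitz function of $w$, with Jacobian $I-AM_S^{-1}A^\top$. Taking the divergence in $w/\sigma$ and using (6), we get
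$$\Theta(\lambda):=\mathcal D(r/\sigma)=\langle w,r\rangle/\sigma^2-(n-s)\prec\sqrt n. \tag{8}$$

Sections 5.3–5.5 do not use the assumption on the stationary point. They hold on any compact interval of positive penalties and for any convergent sequence of model parameters. After rescaling, they therefore apply to training sets.

### 5.2 Proof of Lemma 3.1

Put $Y=X/\tau$ and
$$f=\tfrac1\delta\mathbb E[\phi(\alpha-Y)+\phi(\alpha+Y)],\qquad 
q=\tfrac1\delta\mathbb E\,Y[\phi(\alpha-Y)-\phi(\alpha+Y)],\qquad g=\alpha d-f .$$
The first equation of (1) gives
$$1-P=\tfrac1\delta\mathbb E\big[(Z-\alpha\operatorname{sign}(Y+Z))^2;\ |Y+Z|>\alpha\big]=d-q+\alpha g>0 .$$
Write (1) as
$$\sigma^2/\tau^2+\tfrac1\delta\mathbb E(\eta(Y+Z;\alpha)-Y)^2-1=0,\qquad \alpha(1-d)-\lambda/\tau=0.$$
At a solution, the Jacobian in the variables $(-\log\tau,\alpha)$ is
$$\begin{pmatrix}2P&2g\\-\alpha(P+\alpha g)&1-d+\alpha f\end{pmatrix}.$$
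Its determinant is $2\mathcal J$, where $\mathcal J=PD+\alpha^2g^2>0$. The equations are analytic and converge locally uniformly as $n\to\infty$. The implicit function theorem gives uniform analyticity, also in $\delta$ and $\sigma$, and
$$\tau'=g/\mathcal J,\qquad\alpha'=P/(\tau\mathcal J).$$
At a stationary point, $g=0$ and $\partial_\alpha g=d-q=1-P$. This gives the formula for $R''$. Every stationary point is thus a nondegenerate minimum, so there is at most one. The assumption on $\Lambda$ and the convergence of derivatives give the remaining claims. ∎

We record two consequences of $g=0$ at $\lambda_*$. The state evolution value of $\langle v_S,e_S\rangle/n$ is $-\tau g$, so it vanishes. Also $f/(\tau(1-d))=\kappa$.

### 5.3 The exact law of the solution

The pair $\zeta_j=(\hat x_j,v_j)$ lies on the graph $\Gamma$ of the subdifferential of $|\cdot|$. We equip $\Gamma$ with arc length.

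**Lemma 5.1.** *For fixed $\lambda$, the density of $(\zeta,\rho)$ on $\{s\le n\}$ is proportional to*
$$\frac{\rho^{n-N-1}\,\hat\tau^{1-n}\,\mathcal Q}{(n\lambda)^s(n-s)!}
\exp\Big(-\frac{n\lambda^2\|v\|^2}{2\rho^2}-\frac{(\rho^2+\lambda\langle v,e\rangle)^2}{2\sigma^2\rho^2}\Big), \tag{9}$$
*where*
$$\mathcal Q=\Big(1-\frac{\|e_S\|^2}{n\hat\tau^2}\Big)\Big(1-\frac sn+\frac{\lambda^2s}{\rho^2}\Big)+\frac{\lambda^2\langle v_S,e_S\rangle^2}{n\hat\tau^2\rho^2}.$$
*Given $(\zeta,r)$, the law of $A$ has a density proportional to $\det M_S$ relative to the law of*
$$\frac{\lambda rv^\top}{\rho^2}+A',\qquad 
A'=\frac1{\sqrt n}\Big(I-\frac{rr^\top}{\rho^2}\Big)G_0\Sigma^{1/2},\qquad \Sigma=I-\frac{ee^\top}{n\hat\tau^2}, \tag{10}$$
*where $G_0$ is standard Gaussian. This density has $L^2$ norm at most $2n$.*

We call (10) the *Gaussian model*. By Cauchy–Schwarz, whatever holds w.o.p. in it also holds w.o.p. under the true law.

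*Proof.* Fix $S$ and the signs $v_S$. For fixed $A$, the affine map
$$(r,x_S)\mapsto(t,w)=\big(A_S^\top r,\ r+A(x-x_o)\big)$$
has Jacobian $\det M_S$. The optimality conditions require $t=\lambda v_S$, the prescribed signs, and $\|A^\top r\|_\infty\le\lambda$.

Integrate a continuous test function over $(A,w)$ and over Lebesgue measure in $t$. Change variables and condition on $A^\top r$. The resulting identity holds for almost every $t$, and by continuity at $t=\lambda v_S$. For fixed $r$, the vector $A^\top r\sim N(0,\rho^2I/n)$ is independent of $A'=(I-rr^\top/\rho^2)A$. Relative to $dr\,d\zeta$ and the original law of $A'$, the joint density is therefore proportional to
$$\det(M_S)\,\lambda^{N-s}\rho^{-N}\exp\Big(-\frac{n\lambda^2\|v\|^2}{2\rho^2}-\frac{(\rho+\lambda\langle v,e\rangle/\rho)^2+\|A'e\|^2}{2\sigma^2}\Big).$$
The factor containing $\|A'e\|^2$ has mean $(\sigma/\hat\tau)^{n-1}$. Tilting by it gives (10).

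Under (10), $M_S$ is a Wishart matrix with $n-1$ degrees of freedom plus $\lambda^2v_Sv_S^\top/\rho^2$. For $s\ge1$, whitening and Gram–Schmidt give
$$\det M_S\overset{\rm law}=n^{-s}\det(\Sigma_{SS})\Big(\chi^2_{n-s}+\frac{n\lambda^2}{\rho^2}v_S^\top\Sigma_{SS}^{-1}v_S\Big)\prod_{k=n-s+1}^{n-1}\chi^2_k ,$$
with independent factors. The mean is $n^{-s}n!\,\mathcal Q/(n-s)!$, which is also correct for $s=0$. The second moment divided by the squared mean is at most $3\prod_{k<n}(1+2/k)\le3n^2$. Polar coordinates in $r$ give (9). ∎

### 5.4 Accuracy of state evolution

Let $\zeta_j^\circ=(x,v)\in\Gamma$ be determined by $x+\alpha\tau v=x_{o,j}+\tau Z$.

**Lemma 5.2.** *Fix $\lambda$. Then $\|\hat x\|_\infty\prec1$ and $\rho^2/n=\tau^2(1-d)^2+O_\prec(n^{-1/2})$. For measurable functions with $|f_j(x,v)|\le C(1+x^2)$,*
$$\sum_jf_j(\zeta_j)=\sum_j\mathbb Ef_j(\zeta^\circ_j)+O_\prec(\sqrt n).$$
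*A fixed subset of $\Gamma$ of length at most $1/n$ contains $O_\prec(1)$ of the $\zeta_j$.*

*Proof.* **Step I: rough bounds.** For $|T|\le(1-2c_0)n$, (7) implies
$$\|\xi\|\le C\big(\|A\xi\|+\|\xi_{T^c}\|_1/\sqrt n\big)\quad\text{for all }\xi. \tag{11}$$
Indeed, after adding to $T$ the $\lfloor c_0n\rfloor$ largest remaining entries, the rest of $\xi$ has norm at most $C\|\xi_{T^c}\|_1/\sqrt n$.

Comparing the optimal cost with the cost of zero gives $\rho\le C\sqrt n$ and $\|\hat x\|_1\le Cn$ w.o.p. Thus $\|e\|\le C\sqrt n$ by (11).

We also have $\rho\ge c\sqrt n$ w.o.p. For $s\ge c'n$ this follows from $\lambda\sqrt s\le\|A\|\rho$. For small $c'$, a chi-square tail bound and a union bound show that $y$ is at distance at least $\sigma\sqrt n/2$ from the span of any $c'n$ columns. This covers $s<c'n$.

On the domain defined by these bounds, $\mathcal Q$ is bounded above and below. It is Lipschitz in the normalized sums that define it.

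**Step II: one coordinate.** Put
$$a_1=\hat\tau^{-2},\quad a_2=\frac{\lambda(\rho^2+\lambda\langle v,e\rangle)}{\sigma^2\rho^2},\quad 
a_3=\frac{n\lambda^2}{\rho^2},\quad\omega=\frac{1-s/n}{\lambda}.$$
Let $\pi_j$ be the probability measure on $\Gamma$ with density proportional to
$$\omega^{\mathbf 1\{x\ne0\}}\exp\big(-\tfrac12a_1e_j^2-a_2ve_j-\tfrac12a_3v^2\big),\qquad e_j=x-x_{o,j}.$$
On our domain, $\pi_jf_j$ is Lipschitz in the four parameters, including at $\omega=0$.

Let $\zeta^{(j)}$ be $\zeta$ with coordinate $j$ reset to $(0,0)$. The ratio of (9) at $\zeta$ to (9) at $\zeta^{(j)}$ is at most $C\exp(-c\hat x_j^2)$ on the domain, and at least $c$ if $\hat x_j=0$. Hence $\|\hat x\|_\infty\le\log n$ w.o.p., and we condition on this event.

Write $\mathsf L$ for a sufficiently large power of $\log n$. Expanding the logarithm of the same ratio shows that the conditional mean of $f_j(\zeta_j)$ given $(\zeta^{(j)},\rho)$ is $\pi_jf_j+O(\mathsf L/n)$. The parameters may be evaluated at either $\zeta$ or $\zeta^{(j)}$.

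**Step III: concentration.** Let $y_j$ be $f_j(\zeta_j)-\pi_jf_j$ multiplied by a Lipschitz cutoff in $(\rho^2/n,\|e\|^2/n)$. The cutoff equals one on the domain and vanishes outside a slightly larger one. Put $Y=\sum_jy_j$.

We have $|\mathbb E[y_j\mid\zeta^{(j)},\rho]|\le\mathsf L/n$ and $|Y(\zeta)-Y(\zeta^{(j)})|\le\mathsf L$. Replace $Y$ by $Y(\zeta^{(j)})$ in each term of $\mathbb EY^{2p}=\sum_j\mathbb Ey_jY^{2p-1}$. This gives
$$\mathbb EY^{2p}\le C_p\mathsf L\,\mathbb E\Big[(|Y|+\mathsf L)^{2p-1}+(|Y|+\mathsf L)^{2p-2}\sum_j|y_j|\Big].$$
Since $\sum|y_j|\le n\mathsf L$, we obtain $Y\prec\sqrt n$. For the indicator of a set of length at most $1/n$, we have $\sum|y_j|\le|Y|+C$, so $Y\prec1$. This proves the last assertion.

**Step IV: the parameters.** Since $\rho^2+\lambda\langle v,e\rangle=\langle w,r\rangle$, (8) gives $a_2=a_3\omega+O_\prec(n^{-1/2})$. When $a_2=a_3\omega$, integration by parts in the variable $v+\omega e_j$ gives
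$$\pi_j\Big[a_3\omega e_j(v+\omega e_j)+\big((a_1-a_3\omega^2)e_j^2-1\big)\mathbf 1\{x\ne0\}\Big]=0 .$$
Sum over $j$, apply Step III, and eliminate $\langle v,e\rangle$ by (8). The result is
$$(a_1-a_3\omega^2)\,(n\hat\tau^2-\|e_S\|^2)\prec\sqrt n .$$
The second factor is at least $n\sigma^2$. Thus $a_1=a_3\omega^2+O_\prec(n^{-1/2})$, and $\omega\ge c$.

Up to a parameter error $O_\prec(n^{-1/2})$, $\pi_j$ is therefore the law under which $x+v/\omega\sim N(x_{o,j},\hat\tau^2)$. Apply Step III to $e_j^2$ and $\mathbf 1\{x\neq0\}$. It follows that $(\hat\tau,1/(\omega\hat\tau))$ lies in a compact set and solves (1) up to $O_\prec(n^{-1/2})$. By uniqueness and the nonzero Jacobian, it is within $O_\prec(n^{-1/2})$ of $(\tau,\alpha)$. The remaining claims follow. ∎

The next lemma is a variant of the stability arguments in [3, 5].

**Lemma 5.3.** *There is a set of data of overwhelming probability on which $s\le(1-c)n$ for all $\lambda\in\Lambda$, and on which $\hat x$ is $C$-Lipschitz for the metric*
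$$\sqrt n\|A-\tilde A\|+\|w-\tilde w\|+\sqrt n|\lambda-\tilde\lambda|.$$

*Proof.* Fix $\lambda$. For small $c_0,c_1$, Lemma 5.2 shows that $T=\{j:|v_j|>1-c_1\}$ has at most $(1-2c_0)n$ elements w.o.p. Take $\|x'\|\le C\sqrt n$ and $v'\in\partial\|x'\|_1$. Put $\xi=x'-\hat x$ and $g=A^\top(y-Ax')-\lambda v'$. Monotonicity of the subdifferential gives
$$\|A\xi\|^2+\lambda c_1\|\xi_{T^c}\|_1\le\|g\|\,\|\xi\| .$$
Since $\|\xi\|_1\le Cn$, (11) yields $\|\xi\|\le C\|g\|$.

Apply this to the solution for other data or another penalty. It shows first that the bound on $|T|$ extends, with $c_1/2$, from a grid of mesh $n^{-3}$ to all of $\Lambda$. It then gives the Lipschitz bound. ∎

By Lemmas 5.2 and 5.3, $s$ changes by $O_\prec(1)$ between neighboring points of that grid.

When applying (5) or (6) to functions of $\hat x$, we replace $\hat x$ outside the set of Lemma 5.3 by a Lipschitz extension of norm at most $C\sqrt n$. Its derivatives agree with the true ones almost everywhere on that set. The resulting errors in moments are smaller than every power of $n$.

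### 5.5 Proof of Lemma 3.2

Work in the Gaussian model. Let $T$ be determined by $\zeta$, with $|T|\le(1-c)n$, and put
$$\bar M_T=(1-|T|/n)\Sigma_{TT}+\lambda^2v_Tv_T^\top/\rho^2 .$$
A compression of an inverse Wishart matrix is again inverse Wishart. Combine this with the Sherman–Morrison formula. For an orthogonal projection $\Pi$ of rank $k$ determined by $\zeta$, we get
$$\|\Pi(M_T^{-1}-\bar M_T^{-1})\Pi\|\prec\sqrt{k/n},\qquad 
\frac1n\operatorname{tr}M_T^{-1}=\frac{|T|}{n-|T|}+O_\prec(n^{-1/2}). \tag{12}$$
Since $\|e\|_\infty\prec1$, the entries of $\bar M_T^{-1}-(1-|T|/n)^{-1}I$ are $O_\prec(1/n)$.

Put $\Omega=n\hat\tau^2-\|e_T\|^2\ge n\sigma^2$. Given $A_T$, Gaussian regression gives
$$A'_{T^c}=-\frac{A'_Te_Te_{T^c}^\top}{\Omega}+\frac1{\sqrt n}\Big(I-\frac{rr^\top}{\rho^2}\Big)G'\Big(I-\frac{e_{T^c}e_{T^c}^\top}{\Omega}\Big)^{1/2}, \tag{13}$$
with $G'$ standard Gaussian. Let $\varpi=\lambda^2v_T^\top M_T^{-1}v_T/\rho^2\in[0,1)$. The vector $p=A_{T^c}^\top A_TM_T^{-1}v_T$ then has conditional law
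$$N\Big(\varpi v_{T^c}-\frac{(1-\varpi)\langle v_T,e_T\rangle}{\Omega}e_{T^c},\ \ 
\frac{\varpi(1-\varpi)\rho^2}{n\lambda^2}\Big(I-\frac{e_{T^c}e_{T^c}^\top}{\Omega}\Big)\Big). \tag{14}$$

We prove (2) for each of the statistics
$$F\in\{L,\ \rho^2/n,\ \|A^\top r\|^2/n,\ \langle w,r\rangle/n\}, \tag{15}$$
with $R$ replaced by the state evolution value $\bar F$.

Take $T=S$. At fixed $\lambda$, almost surely $\partial_\lambda\hat x=-M_S^{-1}v$ and $\partial_\lambda A^\top r=(v_S,p)$. Recall that $w=r+Ae$. Each $F'$ is thus a linear combination of
$$v^\top M_S^{-1}v/n,\quad e^\top M_S^{-1}v/n,\quad \langle v,(v_S,p)\rangle/n,\quad\langle e,(v_S,p)\rangle/n .$$
By (12), (14) and Lemma 5.2, $F'(\lambda)=\mathsf g(\lambda)+O_\prec(n^{-1/2})$. Here $\mathsf g$ is continuous and depends only on $\delta$, $\sigma$ and the law of $X$.

By Fubini's theorem, the set of $\lambda$ where the error exceeds $n^{\epsilon-1/2}$ has measure at most $1/n$ w.o.p. The error is bounded by Lemma 5.3. Integration gives (2) with $\int\mathsf g$ in place of $\bar F$.

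To identify $\mathsf g$, repeat the signal $k$ times, multiply $n$ by $k$, and let $k\to\infty$. Neither $\mathsf g$ nor $\bar F$ changes, while $F\to\bar F$ in probability. Therefore $\mathsf g=\bar F'$. ∎

### 5.6 The coordinates near the threshold

Fix a small $\epsilon>0$. From now on $K\ge n^c$, and we put $b=0$ for SURE and GCV.

A *base fit* uses all rows, or omits one or two folds. In this subsection $A,w,\hat x,\lambda$ refer to the base fit. Rescaling it to the standard model changes all constants by $O(b^2)$.

Let $n^{-1/2}\le\ell\le n^{-2\epsilon}$. A *perturbation of size $\ell$* consists of any of the following operations:

- Replace $\lambda$ by $\lambda+h$, where $|h|\le C\ell$.
- Replace $w$ by $w^u=\mathrm e^{-u}w+\sqrt{1-\mathrm e^{-2u}}\,w'$, where $w'$ is an independent copy of $w$ and $u\le C\ell^2$.
- Append an independent fold $(A_+,y_+)$, provided $b\le\ell$.

Let $x'=\hat x+\xi$ be the new solution. Put
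$$\tilde r_+=y_+-A_+\hat x,\qquad r_+=y_+-A_+x',\qquad g=A^\top(w^u-w)+A_+^\top r_+ .$$

Define the margins $\mu_j=(1-d)|\hat x_j|+\lambda(|v_j|-1)$, and let $H=n^\epsilon\ell$. Split the coordinates into
$$S_0=\{\mu_j>H\},\qquad J=\{|\mu_j|\le H\},\qquad I_0=\{\mu_j<-H\}.$$
By Lemma 5.2, $|J|\prec nH$. Write $M_0=M_{S_0}$. Let $Q$ consist of the columns of $I-M_0^{-1}A^\top A$ indexed by $J$. Then $\widetilde M=Q^\top A^\top AQ$ is the Schur complement of $M_0$ in $M_{S_0\cup J}$.

We have
$$\|\widetilde M-(1-d)I\|\prec\sqrt H,\qquad 
\|Q^\top Q-(1-d)^{-1}I\|_F\prec H\sqrt n,\qquad\|A_+Q\|\prec\sqrt H. \tag{16}$$
The first bound is (12) for $T=S_0\cup J$, compressed to $J$. For the second, write $Q^\top Q=I+A_J^\top AM_0^{-2}A^\top A_J$. By (13), $A_J$ is an independent Gaussian matrix up to a term of bounded rank and norm. Apply concentration of Gaussian quadratic forms entrywise, and the trace formula in (12). The third bound holds because $A_+$ is independent of $Q$ and $\|Q\|\le C$.

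**Lemma 5.4.** *W.o.p. no sign outside $J$ changes, and*
$$\xi=M_0^{-1}(g-hv)+Q\xi_J,\qquad\|\xi\|\prec\ell\sqrt n,\qquad\|\xi_J\|\prec\ell\sqrt{nH}. \tag{17}$$
*If only the penalty changes, then $\|\xi_J\|\prec|h|\sqrt{nH}$.*

*Proof.* First solve a modified problem, in which $\xi_{I_0}=0$ and the penalty on $S_0$ is linear with signs $v_{S_0}$. Define $v'$ by
$$(\lambda+h)v'-\lambda v=g-A^\top A\xi. \tag{18}$$
Optimality gives $v'=v$ on $S_0$ and $v'_j\in\partial|x'_j|$ on $J$. Take the inner product of (18) with $\xi$. Monotonicity and (7) give
$$\|\xi\|+\|r_+\|+\|v'-v\|\prec\ell\sqrt n.$$

Let $O$ be an orthogonal map that preserves $\mathbb R^{S_0}$ and $\mathbb R^{I_0}$, is the identity on $\mathbb R^J$, and fixes $v$ and $e$. Given $(\zeta,r)$, the substitution $(A,A_+)\mapsto(AO,A_+O)$ preserves the Gaussian model. It fixes $w=r+Ae$ and $\tilde r_+$, and sends $(\xi,v')$ to $(O^\top\xi,O^\top v')$.

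On each of $S_0$ and $I_0$, the parts of $\xi$ and $v'-v$ orthogonal to $v$ and $e$ therefore have uniformly distributed directions. By Lemma 5.2, both blocks have at least $cn$ elements, and on each the normalized Gram matrix of $v,e$ is nondegenerate. Unit vectors in their span thus have entries $O_\prec(n^{-1/2})$. Consequently
$$\|\xi_{S_0}\|_\infty+\|(v'-v)_{I_0}\|_\infty\prec\ell .$$
Since $H=n^\epsilon\ell$, the modified solution satisfies all the LASSO optimality conditions w.o.p.

The $S_0$ block of (18) is the identity in (17). Multiplying (18) by $Q^\top$ gives
$$\big((\lambda+h)v'-\lambda v\big)_J=hp_J+Q^\top g-\widetilde M\xi_J, \tag{19}$$
where $p$ is as in (14) with $T=S_0$. Monotonicity now yields $c\|\xi_J\|\le|h|\|p_J-v_J\|+\|Q^\top g\|$. Here $\|p\|_\infty\prec1$. Also $\|Q^\top g\|\prec\ell\sqrt{nH}$, by (16) and the independence of $w'$. ∎

Since $\epsilon$ is arbitrary, Lemma 5.4 implies, for all fixed $\lambda,\lambda'\in\Lambda$,
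$$|S_\lambda\triangle S_{\lambda'}|\prec n|\lambda-\lambda'|+\sqrt n. \tag{20}$$

For the finer analysis, let the base penalty be $\lambda_*+O(b^2)$ and take
$$\ell=n^\epsilon\max(b,n^{-1/3}),\qquad H=n^\epsilon\ell. \tag{21}$$
Under state evolution, $\mu_j=(1-d)(|x_{o,j}+\tau Z|-\alpha\tau)$. By Lemma 5.2 and Section 5.2, an interval $I\subset[-H,H]$ therefore contains $n\kappa|I|+O_\prec(\sqrt n+nH^2)$ margins.

Let $\mathsf m_j$ be iid marks independent of $\zeta$. Let $\|\Psi\|$ bound the supremum of $\Psi$ and its total variation in $\mu$. Since $H\ge n^{-1/3}$, Hoeffding's inequality and summation by parts give
$$\sum_{j\in J}\Psi(\mu_j,\mathsf m_j)=n\kappa\int_{-H}^H\mathbb E\Psi(\mu,\mathsf m)\,d\mu+O_\prec\big(\|\Psi\|\,nH^{3/2}\big). \tag{22}$$

**Lemma 5.5.** *Assume (21). In the Gaussian model there are independent variables $V_j\sim V$ and centered normal $Z_j$, independent of $\zeta$, with*
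$$\operatorname{Var}Z_j=\varsigma^2b^2\,\mathbf 1\{\text{a fold is appended}\}+2(1-d)\sigma^2u,$$
*such that $\mu_j'=\mu_j+V_jh+Z_j$ satisfies*
$$\Big\|x'_J-\Big(\frac{\operatorname{sign}(v_j)(\mu'_j)_+}{1-d}\Big)_{j\in J}\Big\|\prec H^2\sqrt n. \tag{23}$$
*Within $J$, the support of $x'$ differs from $\{\mu'_j>0\}$ in $O_\prec(nH^{4/3})$ places. Moreover,*
$$\|r_+-(1-d)\tilde r_+\|\prec H^2\sqrt n. \tag{24}$$
*The marks do not depend on $h$. Independent perturbations share the $V_j$ and have independent $Z_j$.*

*Proof.* Multiply the identity in (17) by $A_+$. By independence and (12),
$$\big\|A_+M_0^{-1}A_+^\top-\tfrac d{1-d}I\big\|\prec H,\qquad 
\big\|A_+M_0^{-1}(A^\top(w^u-w)-hv)\big\|\prec b\ell\sqrt n .$$
Also $\|A_+Q\xi_J\|\prec H^2\sqrt n$. Since $r_+=\tilde r_+-A_+\xi$, this proves (24).

Put $\tilde x=(1-d)\hat x_J+\lambda v_J$ and $\tilde x'=(1-d)x'_J+(\lambda+h)v'_J$. Then $(1-d)x'_J=\eta(\tilde x';\lambda+h)$. Equations (16), (19) and (24) give
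$$\tilde x'=\tilde x+hp_J+Q^\top A^\top(w^u-w)+(1-d)Q^\top A_+^\top\tilde r_++O_\prec(H^2\sqrt n)$$
in Euclidean norm. We replace the three increments by independent marks, each at a cost $O_\prec(H^2\sqrt n)$.

For the first, Section 5.2 gives $\langle v_{S_0},e_{S_0}\rangle\prec nH$. Thus (12) gives $\varpi=\alpha^2d/D+O_\prec(H)$, while $n\lambda^2/\rho^2=\alpha^2+O_\prec(H)$. By (14), the variables $\operatorname{sign}(v_j)p_j-1$ may be replaced by iid copies of $V$.

The second is conditionally Gaussian with covariance $(1-\mathrm e^{-2u})\sigma^2\widetilde M$. Its mean has norm $O_\prec(u\sqrt n)$. Use the first bound in (16).

For the third, condition on the base data and $\tilde r_+$. Then
$$A_+^\top\tilde r_+\sim N\big(-e\|\tilde r_+\|^2/(n\hat\tau^2),\ \|\tilde r_+\|^2\Sigma/n\big).$$
The mean has norm $O_\prec(b^2\sqrt n)$, and $\|\tilde r_+\|/\sqrt n=\tau b+O_\prec(n^{-1/2}+b^3)$. By the second bound in (16), this increment may be replaced by iid normals of variance $(1-d)\tau^2b^2$.

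Soft thresholding is 1-Lipschitz, so (23) follows. The error in $\tilde x'$ exceeds $H^{4/3}$ in only $O_\prec(nH^{4/3})$ coordinates. By (22), only $O_\prec(nH^{4/3})$ coordinates have $|\mu'_j|\le H^{4/3}$. This proves the claim about supports. ∎

### 5.7 Expansion of the criteria

Let $G=[\sqrt nA,\ w/\sigma]$, a standard Gaussian matrix. Put $\psi=(-e/\sqrt n,\ \sigma)$, so that $r=G\psi$. Let $B=M_S^{-1}/n$, padded to size $N+1$. Differentiating the optimality conditions gives
$$d\psi=-B\,(dG^\top G+G^\top dG)\,\psi. \tag{25}$$
Let $G_k$ be fold $k$ and $G_{-k}$ the other rows. Let $\psi_k,B_k$ refer to the fit without fold $k$, and define
$$\Xi(\lambda)=\sum_k\big(\|G_k\psi_k\|^2-m\|\psi_k\|^2\big).$$

Take $\lambda_0=\lambda_*+O(b^2)$. Each criterion $\mathsf C$ satisfies, simultaneously for $\lambda_0+h\in\Lambda$,
$$\mathsf C(\lambda_0+h)-\mathsf C(\lambda_0)=\bar R(\lambda_0+h)-\bar R(\lambda_0)+W(h)+O_\prec\big(|h|n^{-1/2}+n^{-1}\big). \tag{26}$$

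For cross-validation, $\bar R=R_K$ and $nW(h)=\Xi(\lambda_0+h)-\Xi(\lambda_0)$. This is Lemma 3.2 applied to each training set.

For SURE and GCV, $\bar R=R$ and $nW(h)=\gamma(\Theta(\lambda_0+h)-\Theta(\lambda_0))$. Indeed, both are smooth functions of $s/n$ and the statistics (15). Their state evolution values are $R$ (by Stein's lemma) and $R+\sigma^2$, and their partial derivative in $s/n$ at $\lambda_*$ is $\gamma$. Expand to first order, substitute $s=n-\langle w,r\rangle/\sigma^2+\Theta$, and apply Section 5.5.

**Lemma 5.6.** *For every criterion, simultaneously in $h,h'$,*
$$W(h)-W(h')\prec\sqrt{|h-h'|/n}+n^{-3/4}.$$

*Proof.* Let $\Delta$ denote the difference between the two penalties $\lambda,\lambda'$, and put $t=|h-h'|+n^{-1/2}$. The matrix $\Delta B$ has norm $O(1/n)$ and rank at most $|S_\lambda\triangle S_{\lambda'}|$. By (20) and Lemma 5.3,
$$\|\Delta B\|_F\prec\sqrt{t/n},\qquad\|\Delta\psi\|\prec t.$$
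Applying (6) to $\Delta r/\sigma$ gives $\Delta\Theta\prec\sqrt{nt}$.

Next, $\Delta\Xi=\mathcal DU$, where the $k$th block of $U$ is
$$U_k=z_k(\Delta\psi_k)^\top,\qquad z_k=G_k\big(\psi_k(\lambda)+\psi_k(\lambda')\big).$$
Here $\|z_k\|+\|\nabla z_k\|_F\prec\sqrt m$. Define the linear map $\mathcal T$ by
$$(\mathcal T\,dG)_k=-z_k\big[\Delta B_k\,(dG_{-k}^\top G_{-k}+G_{-k}^\top dG_{-k})\,\psi_k(\lambda)\big]^\top .$$
By (25), every term of $\nabla U-\mathcal T$ contains a factor $\Delta\psi_k$. We obtain
$$\|U\|+\|\nabla U-\mathcal T\|_F\prec t\sqrt n,\qquad\|\mathcal T\|_F\prec\sqrt{nt}. \tag{27}$$
Thus (6) gives $\Delta\Xi\prec\sqrt{nt}$. A union bound over the grid of mesh $n^{-3}$ makes both bounds simultaneous. ∎

By (26) and Lemmas 3.1 and 5.6, every criterion satisfies
$$\hat\lambda-\arg\min\bar R\prec n^{-1/3}. \tag{28}$$

### 5.8 Cross-validation is a smoothed Stein estimate

Assume (21), and let $\Delta$ be the difference between the penalties $\lambda_0+h$ and $\lambda_0+h'$, where $|h|,|h'|\le\ell$. Let $\mathcal P_uF(A,w)=\mathbb E_{w'}F(A,w^u)$ be the Ornstein–Uhlenbeck semigroup in the noise. Put
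$$F_u=\mathcal P_u\Delta\Theta=\mathcal DU_u,\qquad U_u=\mathrm e^{-u}\mathcal P_u\Delta r/\sigma,\qquad u_b=\frac{\tau^2b^2}{2\sigma^2}.$$

**Lemma 5.7.** *For $u,u'\le C\ell^2$,*
$$\mathbb EF_uF_{u'}=n\mathcal N\big(h-h',\ \sigma\sqrt{u+u'}/\tau\big)+O_\prec(nH^{4/3}). \tag{29}$$
*For cross-validation,*
$$\mathbb E(\Delta\Xi-\gamma F_{u_b})^2\prec nH^{4/3}. \tag{30}$$

*Proof.* **Step I: traces.** Consider two independent perturbations of one base fit, each evaluated at both penalties. Suppose that their mark variances sum to $2\varsigma^2\tilde b^2$. Let $\chi_j,\chi'_j$ be the increments of their support indicators.

Two intervals of length $|V(h-h')|$, shifted by $Z_j$ and $Z'_j$, overlap in length $(|V(h-h')|-|Z_j-Z'_j|)_+$. Hence Lemma 5.5 and (22) give
$$\sum_j\chi_j\chi'_j=n\mathcal N+O_\prec(nH^{4/3}),\qquad\mathcal N=\mathcal N(h-h',\tilde b).$$
The factor $\nu^a$ shifts penalties by $O(b^2)$, which is absorbed in this error.

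Block inversion around $S_0$, together with (16), gives for either perturbation
$$\big\|n\Delta B-(1-d)^{-1}Q\operatorname{diag}(\chi)Q^\top\big\|_F\prec H\sqrt n .$$
This remains true when a fold is appended, since $Q$ and $\widetilde M$ then change by $O(\|A_+Q\|)$ in operator norm.

Let $\mathsf G$ be the Gram matrix of the base rows of $G$. Using (16) again, the following hold up to $O_\prec(nH^{4/3})$:
$$n^2\operatorname{tr}(\Delta B\Delta B')=\frac{n\mathcal N}{(1-d)^4},\quad 
n\operatorname{tr}(\Delta B'\Delta B\,\mathsf G)=\frac{n\mathcal N}{(1-d)^2},\quad 
\operatorname{tr}(\Delta B\,\mathsf G\Delta B'\mathsf G)=n\mathcal N. \tag{31}$$
Taking the full data as base, the third formula and (5) prove (29). In the next two steps $\tilde b=b$.

**Step II: the variance of $\Delta\Xi$.** By (5) and (27), $\mathbb E(\Delta\Xi)^2=\mathbb E\operatorname{tr}\mathcal T^2+O_\prec(nH^{3/2})$. The trace is a sum over ordered pairs of distinct folds. The term for folds 1 and 2 is
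$$\operatorname{tr}\big[\Delta B_2(X_1I+G_1^\top z_1\psi_2^\top)\,\Delta B_1(X_2I+G_2^\top z_2\psi_1^\top)\big],$$
where $X_1=\langle z_1,G_1\psi_2\rangle$ and $X_2=\langle z_2,G_2\psi_1\rangle$.

Take as base the fit $\psi_0$ without both folds. By (24),
$$X_k=2(1-d)\|G_k\psi_0\|^2+O_\prec(mH^2/b). \tag{32}$$
Since $b\ge n^{-1/2}$, we have $H^2/b\le H^{1/3}$ for small $\epsilon$.

The two terms with exactly one rank-one factor are $O_\prec(m\,n^{-2}\sqrt{nm})=O_\prec(b^3)$.

For the term with two rank-one factors, note that $\Delta B_1\psi_1$ is a function of $G_{-1}^\top G_{-1}$. The vector $G_{-1}\Delta B_1\psi_1$ therefore has a uniformly distributed direction, and its norm is $O(n^{-1/2})$. Also $\|\psi_1-\psi_2\|\prec b$ by (17). Hence $\|G_2\Delta B_1\psi_2\|\prec b/\sqrt n$. With the symmetric bound, this term is $O_\prec(b^4)$.

Summed over all pairs, these three terms contribute $O_\prec(1/b)$, which is smaller than $nH^{4/3}$.

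The remaining term is $X_1X_2\operatorname{tr}(\Delta B_1\Delta B_2)$. Given the base, the variables $\|G_k\psi_0\|^2$ are independent with mean $m\|\psi_0\|^2=m(\tau^2+O_\prec(H))$. By (31) and (32),
$$\mathbb E(\Delta\Xi)^2=\frac{4\tau^4}{(1-d)^2}\,n\mathcal N+O_\prec(nH^{4/3})=\gamma^2n\mathcal N+O_\prec(nH^{4/3}).$$

**Step III: the covariance.** Regard $U_{u_b}$ as a vector field supported on the last column of $G$. Let primes denote the fit on all rows with noise $w^{u_b}$. For a variation $dG$ whose last column is zero, (25) gives
$$d(\Delta r')=-G\Delta B'(dG^\top r'+G^\top dG\,\psi'),$$
up to a linear map of Hilbert–Schmidt norm $O_\prec(H\sqrt n)$.

Compose this with $\mathcal T$, whose outputs have zero last column. By (5) and exchangeability of the folds,
$$\mathbb E[\Delta\Xi\,F_{u_b}]=K\,\mathbb E\operatorname{tr}\big[\Delta B'(X'I+G_1^\top z_1\psi'^\top)\Delta B_1G_{-1}^\top G_{-1}\big]+O_\prec(nH^{3/2}).$$
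Here $X'=\langle z_1,r'_1\rangle$, and $r'_1$ is the part of $r'$ in fold 1. The rank-one term contributes $O_\prec(Kb)=O_\prec(1/b)$.

Take as base the fit without fold 1. The primed fit appends that fold and perturbs the noise. Its mark variance is $\varsigma^2b^2+2(1-d)\sigma^2u_b=2\varsigma^2b^2$, while that of the other fit is zero. Formula (32) also holds for $X'$. The second formula in (31) therefore gives
$$\mathbb E[\Delta\Xi\,F_{u_b}]=\gamma n\mathcal N+O_\prec(nH^{4/3}).$$
Expand the square in (30). The leading terms cancel. ∎

### 5.9 Gaussian approximation

Write $F_u(h)$ for the increment from $\lambda_0$ to $\lambda_0+h$. Put $u_0=H^{7/3}$. Let $\tilde F(h)$ and $\tilde U(h)$ be the averages of $F_u(h)$ and $U_u(h)$ over $u\in[u_b,u_b+u_0]$. Then $\tilde F=\mathcal D\tilde U$.

The function $\mathcal N$ is Lipschitz in its second argument. Lemma 5.7 therefore gives, for every criterion,
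$$\mathbb E\big(nW(h)-\gamma\tilde F(h)\big)^2\prec nH^{7/6},\qquad|h|\le\ell. \tag{33}$$

**Lemma 5.8.** *For $|h|,|h'|\le\ell$, with gradients taken in $w/\sigma$,*
$$\langle\tilde U(h),\nabla\tilde F(h')\rangle=n\,\mathbb E\,\mathbb B_b(h)\mathbb B_b(h')+O_\prec(nH^{7/6}).$$

*Proof.* Let $\Phi$ be the optimal LASSO cost divided by $\sigma^2$. Then $\nabla\Phi=r/\sigma$, so $F_u=-\partial_u\mathcal P_u\Delta\Phi$ and $U_u=\nabla\mathcal P_u\Delta\Phi$. Therefore
$$\nabla\tilde F=(U_{u_b}-U_{u_b+u_0})/u_0 .$$
This expression involves only values of LASSO solutions, so the Euclidean estimate (23) suffices to control it.

Take the full data as base. Let $\bar x_u(h)$ be $\mathrm e^{-u}$ times the average over $w'$ of the increment of $x'_J$. By (17), up to an error smaller than every power of $n$,
$$\sigma U_u(h)=\mathrm e^{-u}hAM_0^{-1}v-AQ\bar x_u(h).$$
The two terms lie in orthogonal subspaces. The first contributes $O_\prec(nH^2)$ to the inner product. The second contributes the average over $u$ of
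$$\frac{\big\langle\bar x_u(h),\ \widetilde M\big(\bar x_{u_b}(h')-\bar x_{u_b+u_0}(h')\big)\big\rangle}{\sigma^2u_0}.$$

We have $\|\bar x_u\|\prec H\sqrt{nH}$. Replace $\widetilde M$ by $(1-d)I$, and replace $\bar x_u$ using (23). The error is $O_\prec(nH^{7/2}/u_0)=O_\prec(nH^{7/6})$.

What remains is a sum $\sum_j\Psi(\mu_j,V_j)$. The function
$$\mu\mapsto\mathbb E_{Z_j}\big[(\mu+V_jh+Z_j)_+-(\mu+Z_j)_+\big]$$
is monotone and bounded by $|V_jh|$. Truncating $V_j$ at $\log n$, we obtain $\|\Psi\|\prec H^2/u_0=H^{-1/3}$. By (22), the inner product is deterministic up to $O_\prec(nH^{7/6})$.

By (5), its expectation is $\mathbb E\tilde F(h)\tilde F(h')$. Equation (29) and polarization identify this with the stated covariance. ∎

We combine Lemma 5.8 with a standard comparison [22]. Let $\mathbf F=(\mathcal DU_i)_{i\le k}$, and let $\mathbf Z$ be an independent centered Gaussian vector with covariance $(c_{ij})$. Differentiating $\mathbb E\varphi(\sqrt t\,\mathbf F+\sqrt{1-t}\,\mathbf Z)$ in $t$ and using (5) gives
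$$|\mathbb E\varphi(\mathbf F)-\mathbb E\varphi(\mathbf Z)|\le\tfrac12\sum_{i,j}\|\partial_{ij}\varphi\|_\infty\,\mathbb E\big|\langle U_i,\nabla\mathbf F_j\rangle-c_{ij}\big|. \tag{34}$$

### 5.10 Proofs of Theorems 4.1 and 4.2

**The cube root regime.** Suppose that $\beta_n=bn^{1/3}\to\beta<\infty$, and take $\lambda_0=\lambda_*$. Consider the grid of mesh $n^{-\epsilon}$ in $[-n^\epsilon,n^\epsilon]$. It has $k=O(n^{2\epsilon})$ points.

Apply (34) to the values of $n^{-1/3}\tilde F(tn^{-1/3})$ on this grid. The function $\mathcal N$ is homogeneous of degree one. By Lemma 5.8, the target is therefore $\mathbb B_{\beta_n}(t)$, and each expectation on the right of (34) is at most $n^{-1/18+C\epsilon}$.

Smoothing a 1-Lipschitz test function by a Gaussian kernel of width $\varrho$ bounds the Wasserstein distance by
$$C\varrho\sqrt k+C\varrho^{-1}k^2n^{-1/18+C\epsilon}.$$
This tends to zero for $\varrho=n^{-1/36}$ and small $\epsilon$.

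Use (33) on the grid and Lemma 5.6 between grid points. Since the Gaussian increments have variance at most $C|t-t'|$, we obtain a coupling with
$$\sup_{|t|\le n^\epsilon}\big|n^{2/3}W(tn^{-1/3})-\gamma\mathbb B_{\beta_n}(t)\big|\to0\quad\text{in probability}.$$
For cross-validation, $\bar R'(\lambda_*)=O(1/K)=O(n^{-2/3})$. Thus (26) gives, uniformly on $|t|\le n^\epsilon$,
$$n^{2/3}\big[\mathsf C(\lambda_*+tn^{-1/3})-\mathsf C(\lambda_*)\big]=\tfrac12\bar R''(\lambda_*)t^2+\gamma\mathbb B_{\beta_n}(t)+o_P(1).$$
By (28), $n^{1/3}(\hat\lambda-\lambda_*)$ lies in this range w.o.p.

The processes on the right converge in law, locally uniformly, to $\frac12R''t^2+\gamma\mathbb B_\beta(t)$. The variance bound on their increments makes their near-minimizers tight. A continuous Gaussian process with nondegenerate increments has almost surely at most one minimizer [17, Lemma 2.6]. The argmin continuous mapping theorem now proves Theorem 4.2(i), and the corresponding statement for SURE and GCV.

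For $\beta=0$, Brownian scaling gives the law of $T$ in Theorem 4.1, and (3) gives the regret.

For leave-one-out, $b=n^{-1/2}$. Then (29) and (30) give $\mathbb E(\Delta\Xi-\gamma\Delta\Theta)^2\prec nH^{4/3}$. By the same grid argument, the rescaled leave-one-out and GCV criteria differ uniformly by $o_P(1)$. Their minimizers therefore converge jointly to the same variable. This completes the proof of Theorem 4.1.

**The Gaussian regime.** Let $n^c\le K\le n^{2/3-c}$ and $\lambda_0=\lambda_K$. Choose $h_1=b^{1+c_1}$, with $0<c_1<1/24$ small enough that $h_1$ exceeds $n^{-1/3}$ by a power of $n$. By (28), $|\hat\lambda-\lambda_K|\le h_1$ w.o.p.

Apply Lemma 5.4 to each training set, with $\ell=h_1$ and only the penalty changing. For $|h|\le h_1$, the linear term in (17) cancels, leaving
$$\Big\|\psi_k(\lambda_0+h)-\psi_k(\lambda_0)-\frac h{h_1}\big(\psi_k(\lambda_0+h_1)-\psi_k(\lambda_0)\big)\Big\|\prec|h|\sqrt{h_1}.$$
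The same bound holds for $\psi_k\psi_k^\top$ in Hilbert–Schmidt norm.

For any matrix $E$ independent of $G_k$, we have $\langle G_k^\top G_k-mI,E\rangle\prec\sqrt m\,\|E\|_F$. Summing over folds and using the fine grid gives, simultaneously for $|h|\le h_1$,
$$W(h)=h\,\frac{W(h_1)}{h_1}+O_\prec\Big(\frac{|h|\,b^{c_1/2}}{\sqrt{nb}}+\frac1n\Big). \tag{35}$$

Since $h_1/b\to0$ and $\mathbb EV^2=(1-d)/D^2$,
$$\mathcal N(h_1,b)\sim\frac{\kappa(1-d)h_1^2}{2\sqrt\pi\,\varsigma D^2b}\asymp b^{1+2c_1}.$$
For small $\epsilon$, this exceeds $H^{7/6}$ by a power of $n$, with $H$ as in (21). Hence (33), Lemma 5.8 and (34) give
$$\sqrt{nb}\;W(h_1)/h_1\Rightarrow N\big(0,(R'')^2\mathsf v\big).$$
Substitute (35) into (26) and minimize. We obtain
$$\sqrt{nb}\,(\hat\lambda-\lambda_K)=-\frac{\sqrt{nb}\,W(h_1)}{R''h_1}+o_P(1).$$
This proves Theorem 4.2(ii). ∎

### 5.11 Proof of Theorem 4.4

By Lemma 5.2, GCV equals $\sigma^2+R+O_\prec(n^{-1/2})$ at each node. Chebyshev interpolation at $k$ nodes has Lebesgue constant $O(\log k)$. By Markov's inequality for polynomials, differentiation costs a further factor $O(k^2)$. By Lemma 3.1, the interpolation error for $R$ and its derivative is exponentially small in $k$.

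With $k=\lceil\log^2n\rceil$, the derivative of the interpolant is thus $R'+O_\prec(n^{-1/2})$ uniformly on $\Lambda$. Lemma 3.1 and (3) give the two upper bounds.

By (1), multiplying $(x_o,\sigma)$ by $1+n^{-1/2}$ multiplies $\lambda_*$ by the same factor. The Kullback–Leibler divergence between the two laws of $(A,y)$ is $O(1)$, so no test separates them with vanishing error. An estimate with error $o_P(n^{-1/2})$ under both would give such a test. ∎

## 6. Conclusions

We have found the limiting distribution of the LASSO penalty selected by SURE, GCV and cross-validation in the proportional regime. The coordinates crossing the threshold produce a Brownian fluctuation in the criterion, and $K$-fold cross-validation smooths it at scale $K^{-1/2}$. This explains Chernoff's law for leave-one-out, the transition at $n^{2/3}$ folds, and the optimum at $n^{2/5}$ folds.

The results concern the LASSO path, that is, the fixed points of AMP; thresholds tuned separately at each iteration are not analyzed here. We assumed an iid Gaussian design, Gaussian noise and a bounded signal. Theorem 4.2 leaves out subpolynomial $K$, and $K$ below $n^{2/3}$ by only a subpolynomial factor. The main open extension is to correlated and non-Gaussian designs.
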